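\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\wh}{\widehat}
\newcommand{\Tr}{\operatorname{Tr}}\newcommand{\err}{\operatorname{err}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\mK}{\mathcal{K}}\newcommand{\mR}{\mathcal{R}}\newcommand{\mP}{\mathcal{P}}
\newcommand{\mE}{\mathcal{E}}\newcommand{\mN}{\mathcal{N}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}
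\newcommand{\bd}{\mathbf{d}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\balpha}{\bm{\alpha}}\newcommand{\bbeta}{\bm{\beta}}\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bsigma}{\bm{\sigma}}\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bPi}{\bm{\Pi}}

\title{The exact worst-case error of partial least squares\\
in the extended latent factor framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the extended latent factor model, the features consist of a noisy low-rank part that drives the response and an irrelevant part of arbitrary variance. The known error bounds for partial least squares (PLS) in this model involve stability constants of Krylov spaces, which the model does not control. We determine the worst-case error of PLS. If $\eta$ is the minimax rate for the latent coefficient vector and $r$ is the number of factors, this error is of order $\eta\min\{r,\log(1/\eta)\}$. The upper bound needs four moments. It does not depend on eigengaps, on the latent condition number or on the largest variance of the irrelevant features. It is attained by stopping before the smallest eigenvalue of the projected covariance matrix falls below a threshold, and this rule is within a factor of three of the best number of components, up to a term of order $\eta$. No choice of the number of components has a smaller worst-case order. When $r$ is large compared with $\log(1/\eta)$, we also find the leading constant.
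\end{abstract}

\section{Introduction}\label{sec:intro}
When a functional quantity of a protein is regressed on the coordinates of its atoms, the largest motions may have nothing to do with the response. On data of this kind, \citet{kri2012} observed that Partial Least Squares (PLS), due to \citet{wold1966}, finds useful directions with few components. To explain this, \citet{fk2023} introduced the extended latent factor model
\[
 \bx=\bq+\sigma\be+\bx_{\bot},\qquad y=\bq^\top\balpha+\varepsilon .
\]
Here the covariance of $\bq$ has rank $r$ and smallest non-zero eigenvalue $\lambda$, and the irrelevant features $\bx_\bot$ may have any variance. Their main result, Theorem~3.8, concerns the PLS estimator $\wh\bbeta_s$ with $s\le r$ components, computed from $n$ observations. With probability at least $1-2\nu$,
\begin{equation}\label{eq:fk}
 \frac{\|\wh\bbeta_s-\balpha\|}{\|\balpha\|}\le \frac72\sqrt{r-s}+5(C_r+1)\frac{\sigma^2}{\lambda}
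 +\frac52\widetilde M_sK_s\sqrt{\frac{r_{\rm eff}\log r_{\bx}}{n\nu^2}},
\end{equation}
provided that the last two terms are small enough. In this bound $r_{\bx}$ and $r_{\rm eff}$ are a rank and an effective rank of the features, and $K_s$ is a ratio of moments. The factors $C_r$ and $\widetilde M_s$ contain Lipschitz constants of Krylov spaces, which depend on the distribution and are not quantified. The last term grows with the variance of $\bx_\bot$, and the first is at least $7/2$ unless $s=r$. The same authors propose to stop PLS by monitoring condition numbers. They bound the resulting dimension, but not the error at that dimension.

Later bounds at a fixed number of components also rely on Krylov stability or on a well-conditioned Krylov basis, see \citet{fk2026}, \citet{cgm2024} and \citet{cas2026}. A second line of work treats PLS as the conjugate gradient method and stops it by the size of the residual, following \citet{nem1986} and \citet{hanke1995}. It includes \citet{singer2016} for the classical factor model, and \citet{bk2016} and \citet{hr2024} for rates under source conditions. \citet{hrs2025} bound the prediction risk of the conjugate gradient path by that of gradient flow. Such comparisons suggest that a logarithmic loss should suffice in a factor model. They do not show whether a loss is necessary, or how it depends on $r$. The lower bounds of \citet{kim2026} concern fixed spectral filters, whereas the filter of PLS depends on the response.

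We make three contributions. The first is to replace \eqref{eq:fk} by a bound with absolute constants. The stability constants give way to the factor $\min\{r,\log(1/\eta)\}$, where $\eta$ is the minimax rate. The second is an oracle inequality for a stopping rule that looks only at the smallest eigenvalue of the projected covariance matrix. Such eigenvalues, called Ritz values, have long been used to terminate conjugate gradients \citep{kaa1988} and to explain their regularizing effect \citep{vv1990,jia2018}, but we know of no earlier oracle inequality for this rule. The third is a lower bound for the whole PLS path. It shows that the factor $\min\{r,\log(1/\eta)\}$ is necessary and, when there are many factors, it matches the upper bound in the leading constant.

\section{Extended Latent Factor Framework}\label{sec:elf}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\bw\|_{\bA}^2=\bw^\top\bA\bw$, $\mR(\bA)$ for the range and $\bA^\dagger$ for the pseudoinverse. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The moments of $(\bx,y)\in\R^p\times\R$ are $\bSigma=\E(\bx\bx^\top)$ and $\bsigma_{\bx,y}=\E(\bx y)$. Their empirical versions, based on $n$ i.i.d.\ copies, are $\wh\bSigma$ and $\wh\bsigma_{\bx,y}$.

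\subsection{Extended Latent Factor Linear Models}
\begin{assumption}[Latent factors, 2nd moments]\label{ass:model}
We have $\bx=\bq+\sigma\be+\bx_\bot$ and $y=\bq^\top\balpha+\varepsilon$, where $\bq,\be,\bx_\bot,\varepsilon$ are centered, square integrable and mutually uncorrelated. The covariance of $\bx_\bot$ has range orthogonal to $\mR(\bSigma_\bq)$ and $\mR(\bSigma_\be)$. Moreover, $\|\bSigma_\be\|\le1$ and $\mathbf 0\ne\balpha\in\mR(\bSigma_\bq)$. The matrix $\bSigma_\bq$ has rank at most $r$, and its non-zero eigenvalues are at least $\lambda>0$. The numbers $\delta\ge0$, $\omega\ge1$ and $N$ satisfy
\[
 \sigma^2\le\delta\lambda,\qquad \E(\varepsilon^2)\le\omega^2\lambda\|\balpha\|^2,\qquad
 \Tr\{\bSigma(\bSigma+\lambda\bI)^{-1}\}\le N .
\]
\end{assumption}

\begin{assumption}[4th moments]\label{ass:four}
Every linear combination $\zeta$ of the entries of $(\bx,y)$ satisfies $\E(\zeta^4)\le L^4\{\E(\zeta^2)\}^2$.
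\end{assumption}

The vector $\balpha$ is the minimum-norm latent least-squares solution. The latent eigenvalues may be repeated, and $\balpha$ may be orthogonal to some latent eigenvectors. The number $N$ bounds the usual effective dimension, see \citet{bk2016}. Each irrelevant direction contributes less than one to it, whatever its variance. Assumption~\ref{ass:four} holds for some $L$ as soon as $\bx$ and $y$ have finite fourth moments, and $L^4=3$ in the Gaussian case. We put
\[
 \err(\bbeta):=\frac{\|\bbeta-\balpha\|}{\|\balpha\|},\qquad \ell(\eta):=\min\{r,\log(1/\eta)\}.
\]

Some information on the scale $\lambda$ is needed to identify $\balpha$, even when $r$ is known. Let $g_1,g_2,g_3,\varepsilon$ be independent standard normal variables, and let $\bx=(g_1+ag_2,ag_2,g_3)^\top$ and $y=g_1+\varepsilon$ for a small $a>0$. One may take $\bq=(g_1,0,g_3)^\top$, $\sigma^2=2a^2$ and $\balpha=(1,0,0)^\top$. One may also take $\bq=(x_1,x_2,0)^\top$, $\sigma=0$ and $\balpha=(1,-1,0)^\top$. Both representations have two factors and an arbitrarily large signal-to-noise ratio.

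\subsection{Minimax Benchmark}
For $N\ge4r$, let $\mP=\mP(r,\delta,\omega,N)$ be the class of jointly Gaussian models, in any dimension $p$, that satisfy Assumption~\ref{ass:model} with $\lambda=1$. With $\med Z=\sup\{z:\Pr(Z\ge z)\ge1/2\}$, define
\[
 \mE(\wh\bbeta):=\sup_{\mP}\ \med\err(\wh\bbeta),\qquad \eta_n:=\delta+\omega\sqrt{N/n}.
\]
We allow $n=\infty$, which means that the population moments are observed.

\begin{proposition}\label{prop:minimax}
If $0<\eta_n\le c$, then $c\eta_n\le\inf_{\wh\bbeta}\mE(\wh\bbeta)\le C\eta_n$, where the infimum runs over all estimators.
\end{proposition}

The proof, in Section~\ref{app:elf}, uses standard tools. The rate is attained by regression on all sample principal components with variance at least $\lambda/4$. Finer results for that estimator in well-specified linear models are given by \citet{kim2026}.

\section{Partial Least Squares}\label{sec:pls}
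Let $\bA$ be positive semidefinite, $\bb\in\mR(\bA)$ and $\bu=\bA^\dagger\bb$. Let $\bU_s$ be the orthogonal projection onto $\mK_s=\operatorname{span}\{\bb,\bA\bb,\dots,\bA^{s-1}\bb\}$, and let $\bar s=\dim\mK_p$. The PLS solution $\bbeta_s$ minimizes $\|\bbeta-\bu\|_{\bA}$ over $\mK_s$, see \citet{helland1990}. Thus $\bbeta_0=\mathbf 0$, and $\bbeta_s=\bu$ for $s\ge\bar s$. For $s\le\bar s$, let $\theta_s$ be the smallest non-zero eigenvalue of $\bU_s\bA\bU_s$, with $\theta_0=\infty$. Define
\begin{equation}\label{eq:rule}
 \rho_s:=\Tr\{(\bU_s\bA\bU_s)^\dagger\},\qquad m(t):=\max\{0\le s\le\bar s:\theta_s\ge t\}.
\end{equation}
The sequence $\theta_s$ is strictly decreasing, so $m(t)$ is found after at most $m(t)+1$ steps. Population PLS uses $(\bA,\bb)=(\bSigma,\bsigma_{\bx,y})$. Sample PLS uses $(\wh\bSigma,\wh\bsigma_{\bx,y})$, and its quantities carry hats. All results of this section are proved in Section~\ref{app:pls}.

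\subsection{Population Partial Least Squares}
\begin{theorem}\label{thm:pop}
Let Assumption~\ref{ass:model} hold with $0<\delta\le1/50$. For all $0<t\le\lambda/4$,
\[
 \err(\bbeta_{m(t)})\le C\,\frac{\lambda}{t}\,\delta\,\ell(\delta).
\]
If $t>\sigma^2$, then $m(t)\le r$.
\end{theorem}

At $t=\lambda/4$ the rule uses at most $r$ components, and $C\ell(\delta)$ takes the place of $5(C_r+1)$ in \eqref{eq:fk}. The required signal-to-noise ratio is now an absolute constant. Theorem~3.3 of \citet{fk2023} requires it to exceed $2(C_r+1)$.

\subsection{Sample Partial Least Squares}
The following is our main upper bound.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:four} hold, let $0<\nu<1$, and suppose that
\begin{equation}\label{eq:eta}
 \eta:=\delta+L^2\omega\sqrt{\frac{N}{n\nu}}\le\frac1{50}.
\end{equation}
With probability at least $1-\nu$, simultaneously for all $0<t\le\lambda/4$ and all $1\le s\le\dim\wh\mK_p$,
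\begin{align}
 \err(\wh\bbeta_{\wh m(t)})+\frac{\|\wh\bbeta_{\wh m(t)}-\balpha\|_{\bSigma}}{\sqrt\lambda\,\|\balpha\|}
 &\le C\,\frac\lambda t\,\eta\,\ell(\eta),\label{eq:rate}\\
 \err(\wh\bbeta_{\wh m(t)})&\le3\min_{k\ge0}\err(\wh\bbeta_k)+C\,\frac\lambda t\,\eta,\label{eq:oracle}\\
 \err(\wh\bbeta_s)&\le\min\big\{1,28e^{-\lambda\wh\rho_s/2}\big\}
 +C\Big(1+\frac{\lambda}{\wh\theta_s}\Big)\eta\,\ell(\eta).\label{eq:path}
\end{align}
\end{theorem}

The bound \eqref{eq:path} is the counterpart of \eqref{eq:fk} for every number of components, and its truncation term never exceeds one. By \eqref{eq:oracle}, the stopped estimator also inherits any bound that holds at some fixed $s$, including \eqref{eq:fk}, up to a factor of three and a term of order $\eta$ when $t\asymp\lambda$. To compare the stochastic terms, take the smallest admissible $\omega$ and $N$. Then $\omega^2\le\E(y^2)/(\lambda\|\balpha\|^2)$ and $N\le\Tr(\bSigma)/\lambda$, so
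\[
 \omega\sqrt{\frac Nn}\le\frac{\|\bSigma\|}{\lambda}\cdot
 \frac{\{\E(y^2)\|\bSigma\|\}^{1/2}}{\|\bsigma_{\bx,y}\|}\cdot\sqrt{\frac{\Tr\bSigma}{n\|\bSigma\|}} .
\]
The right side has the form of the rates of \citet{fk2023,fk2026} with their stability constants removed. It diverges with the variance of a single irrelevant feature, while the left side stays bounded. The dependence on $\nu$ improves from $\nu^{-1}$ to $\nu^{-1/2}$. Our moment ratio $L$ is a supremum over directions, as in \citet{fk2026}, whereas \eqref{eq:fk} uses only a few subspaces.

The rule does not use $r$, $\sigma$, $L$ or the variance of $\varepsilon$, and the threshold may depend on the data. Suppose for example that $r$ and $\lambda$ are the exact rank and smallest non-zero eigenvalue of $\bSigma_\bq$, and that the Krylov space is stable enough to give $\|\wh\bU_r\wh\bSigma\wh\bU_r-\bSigma_\bq\|\le\lambda/2$. Then $t=\wh\theta_r/6$ lies in $[\lambda/12,\lambda/4]$, so knowing $r$ suffices.

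\subsection{Exact Worst-Case Error}
Let $\mE^*:=\sup_{\mP}\med\min_s\err(\wh\bbeta_s)$. This is the worst-case error of an oracle that knows $\balpha$ and picks the best number of components after seeing the data.

\begin{theorem}\label{thm:order}
If $0<\eta_n\le c$, then
\[
 c\,\eta_n\ell(\eta_n)\le\inf_{\wh s}\mE(\wh\bbeta_{\wh s})\le\mE(\wh\bbeta_{\wh m(1/4)})\le C\,\eta_n\ell(\eta_n),
\]
where the infimum runs over all data-driven numbers of components. Once $\ell(\eta_n)$ exceeds an absolute constant, the lower bound also holds for $\mE^*$.
\end{theorem}

\begin{theorem}\label{thm:const}
Along any sequence of parameters $(n,r,\delta,\omega,N)$ with $0<\eta_n\to0$ and $r/\log(1/\eta_n)\to\infty$, both $\mE^*$ and $\mE(\wh\bbeta_{\wh m(1/4)})$ are equal to
\[
 \Big(\frac12+o(1)\Big)\log\Big(\frac1{\eta_n}\Big)\sqrt{\frac{\delta^2}{4}+\frac{\omega^2N}{n}} .
\]
\end{theorem}

By Proposition~\ref{prop:minimax}, as $\eta_n\to0$, PLS can attain the minimax rate if and only if $r$ stays bounded. Taking $n=\infty$ shows that no absolute constant can replace $C_r$ in \eqref{eq:fk}, at any number of components. With many factors, the worst-case bias is asymptotic to $\frac14\delta\log(1/\delta)$.

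The loss has a simple source. PLS multiplies the noise in directions of very small variance by about $\wh\rho_s$. In the least favorable models it cannot fit the signal to accuracy $\eta_n\ell(\eta_n)$ until $\lambda\wh\rho_s$ is of order $\ell(\eta_n)$.

Finally, a bound that is uniform over the irrelevant features must allow more than $r$ components in the sample.

\begin{proposition}\label{prop:fail}
For every finite $n\ge r$, there is a model in $\mP(r,0,1,4r)$ in which $\min_{s\le r}\err(\wh\bbeta_s)\ge0.9$ with probability at least $0.9$.
\end{proposition}

\section{Discussion}
Krylov spaces can be very unstable in the extended latent factor model, yet suitably stopped PLS loses only the factor $\min\{r,\log(1/\eta)\}$ against the minimax rate. Strong irrelevant features can force additional components, but their variances affect the error bound only through $N$. Two questions remain open. We have not found the leading constant when $r$ is at most of order $\log(1/\eta)$. Also, our lower bounds concern estimation, and the factor $\ell(\eta)$ in the prediction part of \eqref{eq:rate} may not be sharp.

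\appendix
\section{Auxiliary Results}
For a pair $(\bA,\bb)$ as in Section~\ref{sec:pls}, let $\bP_J$ be the spectral projection of $\bA$ for the set $J$. We abbreviate $\bP_{<t}=\bP_{[0,t)}$ and $\bP_{\ge t}=\bP_{[t,\infty)}$, and put $\bv_t=\bP_{\ge t}\bu$. For positive nodes $z_1,\dots,z_d$, where $d\ge0$, let
\[
 \Phi=\prod_{i=1}^d\varphi_i,\qquad\varphi_i(x)=\frac{z_i-x}{z_i+x}.
\]
Each factor is bounded by one in absolute value on $[0,\infty)$. Dividing $\bx$ by $\sqrt\lambda$ and $y$ by $\sqrt\lambda\|\balpha\|$, we assume $\lambda=\|\balpha\|=1$ in the proofs of all upper bounds.

\subsection{Random Vectors}
For a centered Gaussian vector with covariance $\bS$, Theorem~4 of \citet{kl2017} gives
\begin{equation}\label{eq:kl}
 \E\|\wh\bS-\bS\|\le C\big\{\sqrt{\|\bS\|\Tr(\bS)/n}+\Tr(\bS)/n\big\}.
\end{equation}

\begin{lemma}\label{lem:prob}
Under the assumptions of Theorem~\ref{thm:main}, let $(\bA,\bb)=(\wh\bSigma,\wh\bsigma_{\bx,y})$ and $\bxi=\bb-\bA\balpha$. Let $\Phi_\bq$ have the non-zero eigenvalues of $\bSigma_\bq$ as nodes, and fix $0<\kappa\le1/2$. With probability at least $1-\nu$, we have $\bA+\bI\succeq\frac12(\bSigma+\bI)$ and
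\begin{gather}
 \|(\bA+\bI)^{-1/2}\bxi\|+\kappa\|\bP_{<1-\kappa}\balpha\|+r^{-1}\|\Phi_\bq(\bA)\balpha\|\le C\eta,\label{eq:p1}\\
 \|\bP_{<1-\kappa}\bb\|\le\frac{C\eta}{\kappa},\qquad
 \|\bv_t-\balpha\|_{\bA+\bI}\le\frac{C\eta}{\kappa t}\quad\text{for all }0<t\le\tfrac14.\label{eq:p2}
\end{gather}
Under the assumptions of Theorem~\ref{thm:pop}, the same bounds hold for the population pair with $\eta=\delta$.
\end{lemma}

\begin{proof}
Let $\bz=(\bSigma+\bI)^{-1/2}\bx$. Its covariance satisfies $\bS\preceq\bI$ and $\Tr\bS\le N$. We begin with a standard truncation argument. The function $\psi(x)=\min\{x^2,L^4\}$ is $2L^2$-Lipschitz, and $0\le x^2-\psi(x)\le x^4/(4L^4)$. Hence $\bS-\wh\bS\preceq(\frac14+Z)\bI$, where
\[
 Z=\sup_{\|\bw\|\le1}\Big|\frac1n\sum_i\psi(\bw^\top\bz_i)-\E\psi(\bw^\top\bz)\Big|.
\]
Symmetrization and contraction each cost a factor two in $L^2$ \citep[Lemma~6.3 and Theorem~4.12]{lt1991}. Thus $\E Z^2\le64L^4N/n$, and $\Pr(Z>1/4)\le1024\eta^2\nu\le\nu/2$. On $\{Z\le1/4\}$ we have $\bA+\bI\succeq\frac12(\bSigma+\bI)$.

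For any linear combination $\zeta$ of $(\bx,y)$, the Cauchy--Schwarz inequality in each coordinate gives
\begin{equation}\label{eq:var}
 \E\Big\|\frac1n\sum_i\bz_i\zeta_i-\E(\bz\zeta)\Big\|^2\le\frac{L^4N\,\E\zeta^2}{n}.
\end{equation}
Call a deterministic $\bw\in\mR(\bSigma_\bq)$ admissible if $\|\bw\|_{\bSigma_\bq}\le1$. Let $\bg$ be either $\bxi$ or $(\bA-\bSigma_\bq)\bw$ with $\bw$ admissible. Its mean is $-\sigma^2\bSigma_\be\balpha$ or $\sigma^2\bSigma_\be\bw$, of norm at most $\delta$. Apply \eqref{eq:var} with $\zeta=y-\bx^\top\balpha=\varepsilon-\sigma\be^\top\balpha$ or $\zeta=\bx^\top\bw$. In both cases $\E\zeta^2\le2\omega^2$. So on $\{Z\le1/4\}$,
\begin{equation}\label{eq:one}
 \|(\bA+\bI)^{-1/2}\bg\|\le\sqrt2(\delta+Z_\bg),\qquad\text{where }\E Z_\bg^2\le2L^4\omega^2N/n .
\end{equation}

Write $\Delta(\bw)=\|(\bA+\bI)^{-1/2}(\bA-\bSigma_\bq)\bw\|$ and $\bP=\bP_{<1-\kappa}$. For $\bw\in\mR(\bSigma_\bq)$ we have $\bP\bw=\bA\bP\bSigma_\bq^\dagger\bw-\bP(\bA-\bSigma_\bq)\bSigma_\bq^\dagger\bw$. We iterate this identity, using $\|\bA\bP\|\le1-\kappa$ and $\|\bSigma_\bq^\dagger\|\le1$, and get
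\[
 \kappa\|\bP\balpha\|\le\sqrt2\sum_{j\ge0}\kappa(1-\kappa)^j\,\Delta\big((\bSigma_\bq^\dagger)^{j+1}\balpha\big).
\]
All the arguments of $\Delta$ are admissible.

Next, $\Phi_\bq(\bSigma_\bq)\balpha=\mathbf0$ and $\varphi_i(\bA)-\varphi_i(\bSigma_\bq)=-2z_i(\bA+z_i\bI)^{-1}(\bA-\bSigma_\bq)(\bSigma_\bq+z_i\bI)^{-1}$. Since $z_i\ge1$, we have $\sqrt{z_i(x+1)}\le x+z_i$ for $x\ge0$. Telescoping the product therefore gives
\[
 \|\Phi_\bq(\bA)\balpha\|\le\sum_i\Delta(\bw_i),\qquad
 \bw_i=2\sqrt{z_i}\,(\bSigma_\bq+z_i\bI)^{-1}\prod_{l<i}\varphi_l(\bSigma_\bq)\balpha .
\]
There are at most $r$ terms, and $\bw_i$ is admissible because $2\sqrt{xz_i}\le x+z_i$.

The left side of \eqref{eq:p1} is thus at most a combination of terms \eqref{eq:one} with fixed weights of total mass at most $2+\sqrt2$. The inequalities of Minkowski and Chebyshev give \eqref{eq:p1} outside a further event of probability $\nu/2$. Then \eqref{eq:p2} follows from $\bb=\bA\balpha+\bxi$ and $\bv_t-\balpha=\bP_{\ge t}\bA^\dagger\bxi-\bP_{<t}\balpha$. For the population pair, the same argument applies with $Z=Z_\bg=0$.
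\end{proof}

\subsection{Numerical Perturbation Theory}
This section is deterministic. Let $\mu(J)=\|\bP_J\bb\|^2$, a measure on $(0,\infty)$. We use the following classical facts \citep{hs1952,hanke1995}. For $s\le\bar s$, let $\theta_s=\theta_{1,s}<\dots<\theta_{s,s}$ be the non-zero eigenvalues of $\bU_s\bA\bU_s$, and put
\[
 R_s(x)=\prod_{i=1}^s\Big(1-\frac{x}{\theta_{i,s}}\Big),\qquad g_s(x)=\frac{1-R_s(x)}x .
\]
Then $\bbeta_s=g_s(\bA)\bb$, $\bu-\bbeta_s=R_s(\bA)\bu$ and $g_s(0)=\rho_s$. The polynomial $R_s$ is orthogonal in $L^2(\mu)$ to all polynomials of lower degree. It minimizes $\int R^2x^{-1}d\mu$ among polynomials of degree at most $s$ with $R(0)=1$. The zeros interlace: $\theta_{i,s+1}<\theta_{i,s}<\theta_{i+1,s+1}$.

Dividing $(\bA,\bb)$ by $t$ leaves the iterates unchanged, so we take $t=1$ in the next three proofs. The exponent $2$ in the first lemma gives the constant $1/2$ in Theorem~\ref{thm:const}.

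\begin{lemma}\label{lem:path}
Let $m=m(t)$ and $0\le s\le k\le m$.
\begin{itemize}
\item[(a)] $0<\rho_j-\rho_{j-1}\le1/t$ for $1\le j\le m$.
\item[(b)] $\|\bP_J(\bbeta_k-\bbeta_s)\|\le(\rho_k-\rho_s)\|\bP_J\bb\|$ for $J\subseteq[0,t]$.
\item[(c)] $\|\bbeta_m-\bbeta_k\|\le\min\{1,\frac12e^{4-2t(\rho_k-\rho_s)}\}\,\|\bbeta_m-\bbeta_s\|$.
\end{itemize}
\end{lemma}

\begin{proof}
On $\mK_m$ we have $\|\cdot\|\le\|\cdot\|_\bA$. For $j\le m$, put $D_j=g_j-g_{j-1}$, $\bd_j=D_j(\bA)\bb=\bbeta_j-\bbeta_{j-1}$ and $h_j=D_j(0)=\rho_j-\rho_{j-1}$. The degree of $D_j$ is $j-1$, so $\bd_j\ne\mathbf0$. The vector $\bd_j$ is $\bA$-orthogonal to $\mK_{j-1}$, and $\bb^\top\bd_j=\bbeta_j^\top\bA\bd_j=\|\bd_j\|_\bA^2$. Since $\bd_i-h_i\bb\in\bA\mK_{i-1}$, we get $\bd_i^\top\bd_j=h_i\|\bd_j\|_\bA^2$ for $i\le j$, a form of an identity of \citet{hs1952}. The case $i=j$ proves (a). With $w_j=\|\bd_j\|/h_j$, the identity reads
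\begin{equation}\label{eq:gram}
 \bd_i^\top\bd_j=h_ih_jw_j^2\quad(i\le j),\qquad\|\bd_j\|_\bA^2=h_jw_j^2 .
\end{equation}
By Cauchy--Schwarz, $w_j$ is non-increasing.

(b) The polynomials $D_j$ are orthogonal for $x\,d\mu$, so their zeros are real. For a zero $z$, write $\bd_j=(\bA-z\bI)\bff$ with $\bff\in\mK_{j-1}$. From $\bd_j^\top\bA\bff=0$ we get $z=\|\bA\bff\|^2/\|\bff\|_\bA^2\ge\|\bff\|_\bA^2/\|\bff\|^2\ge1$. Hence $0\le D_j\le h_j$ on $[0,1]$. Summing over $j$ proves (b).

(c) Fix $1\le i\le j\le m$. Let $H=\rho_j-\rho_{i-1}$, $\phi_l=\log(w_i/w_l)$ and $\bff=\sum_{l=i}^j\bd_l/w_l$. By \eqref{eq:gram},
\[
 H=\|\bff\|_\bA^2\ge\|\bff\|^2=\sum_{l,l'=i}^jh_lh_{l'}e^{-|\phi_l-\phi_{l'}|}=2\int_0^\infty F^2,
 \qquad F(x)=\sum_{l=i}^jh_le^{\phi_l-x}1_{\{x\ge\phi_l\}} .
\]
Let $G=1$ on $[0,\phi_j]$ and $G(x)=2e^{\phi_j-x}$ for $x>\phi_j$. Then $\int FG=H$ and $\int G^2=\phi_j+2$. Cauchy--Schwarz gives $H^2\le H(\phi_j+2)/2$, that is,
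\begin{equation}\label{eq:speed}
 w_j\le w_i\,e^{2-2(\rho_j-\rho_{i-1})}.
\end{equation}
The inner products in \eqref{eq:gram} are positive, so $\|\bbeta_m-\bbeta_k\|\le\|\bbeta_m-\bbeta_s\|$. This proves (c) if $\rho_k-\rho_s<1$. Otherwise let $i\le k$ be the first index with $\rho_i\ge\rho_s+1$. By \eqref{eq:gram}, $\|\bbeta_m-\bbeta_s\|\ge(\rho_i-\rho_s)w_i\ge w_i$. By \eqref{eq:speed} and $\rho_{i-1}<\rho_s+1$,
\[
 \|\bbeta_m-\bbeta_k\|\le\sum_{j=k+1}^mh_jw_j\le w_ie^4\int_{\rho_k}^\infty e^{-2(x-\rho_s)}dx
 =\tfrac12w_ie^{4-2(\rho_k-\rho_s)}.\qedhere
\]
\end{proof}

The next lemma divides out the smallest zero of $R_s$, an idea of \citet{nem1986}. Part (a) is known, see Proposition~4.6 and Lemma~4.7 of \citet{hr2024}.

\begin{lemma}\label{lem:zero}
Let $1\le s\le\bar s$ and $m=m(t)$.
\begin{itemize}
\item[(a)] $\int R_s^2x^{-1}d\mu\le\int e^{-\rho_sx}x^{-1}d\mu$.
\item[(b)] Let $J\supseteq[0,\theta_s]$ be an interval. If $|f|\le g_s$ on $(0,\theta_s]$ and $|f(x)|\le1/x$ on $J\cap(\theta_s,\infty)$, then $\|\bP_Jf(\bA)\bb\|\le\frac32\|\bP_J\bbeta_s\|$.
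\item[(c)] For $0<h\le1$, $\|\bP_{\ge t}(\bbeta_m-\bu)\|_\bA^2\le3(ht)^{-1}\|\bP_{<(1+h)t}\bb\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\theta=\theta_s$ and $R_s=(1-x/\theta)Q$. Then $0\le Q\le1$ on $[0,\theta]$. Since $\int R_sQ\,d\mu=0$,
\begin{equation}\label{eq:nem}
 \int_{x>\theta}Q^2(x-\theta)\,d\mu=\int_{x\le\theta}Q^2(\theta-x)\,d\mu\le\theta\,\mu([0,\theta]).
\end{equation}

(a) As $Q-R_s=xQ/\theta$, we have $\int R_s^2x^{-1}d\mu=\int R_sQx^{-1}d\mu$. The product $R_sQ$ is non-positive beyond $\theta$, and it is at most $R_s\le e^{-\rho_sx}$ on $[0,\theta]$.

(b) We use \eqref{eq:nem}, the bound $(x-\theta)/x^2\le1/(4\theta)$, and $g_s\ge1/\theta$ on $(0,\theta]$. They give
\[
 \|\bP_{(\theta,\infty)}(\bu-\bbeta_s)\|^2=\int_{x>\theta}\frac{Q^2(x-\theta)^2}{\theta^2x^2}\,d\mu
 \le\frac{\mu([0,\theta])}{4\theta^2}\le\frac14\|\bP_J\bbeta_s\|^2 .
\]
The claim follows, since $\|\bP_Jf(\bA)\bb\|\le\|\bP_J\bbeta_s+\bP_{J\cap(\theta,\infty)}(\bu-\bbeta_s)\|$.

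(c) If $m=\bar s$, the left side is zero. Otherwise take $s=m+1$ above, so that $\theta<1$. The zeros of $Q$ are at least one by interlacing, hence $|Q|\le1$ on $[0,2]$. Also $R_m\ge(1-x)Q\ge0$ on $[0,1]$, because $\theta_m\ge1$ and $\theta_{i,m}\ge\theta_{i,m+1}$ for $2\le i\le m$. Thus $Q^2-R_m^2\le2x$ on $[0,1]$. Comparing $R_m$ with $Q$ in the minimization property gives
\[
 \int_{x\ge1}\frac{R_m^2}xd\mu\le\int_{x<1}\frac{Q^2-R_m^2}xd\mu+\int_{x\ge1}\frac{Q^2}xd\mu
 \le2\mu([0,1))+\mu([1,1+h))+\frac{\mu([0,1))}h .
\]
In the last step we used \eqref{eq:nem} and $1/x\le(x-\theta)/h$ for $x\ge1+h$.
\end{proof}

\begin{theorem}\label{thm:det}
Let $m=m(t)$ and $a=\|\bP_{<2t}\bb\|/t$.
\begin{itemize}
\item[(a)] $\|\bbeta_m-\bbeta_s\|\le2\|\bP_{\ge t}(\bbeta_s-\bu)\|+10a$ for all $s\le m$.
\item[(b)] $\|\bbeta_m-\bv_t\|\le3\|\bbeta_s-\bv_t\|+10a$ for all $s\ge0$.
\item[(c)] For any $H\ge1$ and any nodes $z_1,\dots,z_d\ge t$,
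\[
 \|\bbeta_m-\bv_t\|\le(9d+3H+16)\,a+3e^{-H/2}\|\Phi(\bA)\bv_t\| .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Write $\bv=\bv_1$. We have the orthogonal decomposition $\bbeta_s-\bv=\bP_{\ge1}(\bbeta_s-\bu)+\bP_{<1}\bbeta_s$. By Lemma~\ref{lem:zero}(c), $\|\bP_{\ge1}(\bbeta_m-\bu)\|\le2a$.

(a) Let $k\le m$ be the first index with $\rho_k\ge\rho_s+2$, or $k=m$ if there is none. Lemma~\ref{lem:path} gives $\rho_k-\rho_s\le3$ and $\|\bbeta_m-\bbeta_k\|\le\frac12\|\bbeta_m-\bbeta_s\|$. Hence
\begin{align*}
 \|\bbeta_m-\bbeta_s\|&\le\|\bP_{\ge1}(\bbeta_m-\bbeta_s)\|+\|\bP_{<1}(\bbeta_k-\bbeta_s)\|+\|\bbeta_m-\bbeta_k\|\\
 &\le\|\bP_{\ge1}(\bbeta_s-\bu)\|+2a+3a+\tfrac12\|\bbeta_m-\bbeta_s\| .
\end{align*}

(b) For $s\le m$ this follows from (a). Let $m<s\le\bar s$, so that $\theta_s<1$. Interlacing gives $0\le g_m\le g_s$ on $(0,\theta_s]$, and $0\le g_m\le1/x$ on $(0,1)$. Lemma~\ref{lem:zero}(b) yields $\|\bP_{<1}\bbeta_m\|\le\frac32\|\bP_{<1}\bbeta_s\|$. So $\|\bbeta_m-\bv\|\le2a+\frac32\|\bbeta_s-\bv\|$.

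(c) If $\rho_m\le3d+H$, Lemma~\ref{lem:path}(b) gives $\|\bbeta_m-\bv\|\le(2+3d+H)a$. Otherwise there is $k\le m$ with $3d+H<\rho_k\le3d+H+1$. Then $k\ge\rho_k>d$. Put $W(x)=\prod_i(1-x/z_i)$, so that $|W(x)|\le|\Phi(x)|e^{dx}$ for $x\ge0$.

Let $\widetilde R$ and $\widetilde\rho$ be the residual polynomial and the trace in \eqref{eq:rule} for the pair $(\bA,W(\bA)\bb)$ at step $k-d$. The Krylov space of that step is $W(\bA)\mK_{k-d}$, which has codimension $d$ in $\mK_k$. By Cauchy's interlacing theorem,
\[
 \widetilde\rho\ge\sum_{i>d}\theta_{i,k}^{-1}\ge\rho_k-d\ge2d+H .
\]
We compare $R_k$ with $W\widetilde R$ and apply Lemma~\ref{lem:zero}(a) to the new pair:
\[
 \int\frac{R_k^2}xd\mu\le\int\frac{\widetilde R^2W^2}xd\mu\le\int\frac{e^{-\widetilde\rho x}W^2}xd\mu
 \le\int\frac{e^{-Hx}\Phi^2}xd\mu .
\]
On $[0,1)$ we have $e^{-Hx}\Phi^2-R_k^2\le1-R_k^2\le2\rho_kx$. On $[1,\infty)$ we have $xe^{-Hx}\le e^{-H}$. Therefore
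\[
 \|\bP_{\ge1}(\bbeta_k-\bu)\|^2\le\int_{x\ge1}\frac{R_k^2}xd\mu\le2\rho_ka^2+e^{-H}\|\Phi(\bA)\bv\|^2 .
\]
Together with $\|\bP_{<1}\bbeta_k\|\le\rho_ka$, this gives $\|\bbeta_k-\bv\|\le(\rho_k+1)a+e^{-H/2}\|\Phi(\bA)\bv\|$. Now apply (b) with $s=k$.
\end{proof}

\subsection{Polynomials with Positive Zeros}
\begin{lemma}\label{lem:poly}
For each $0<\kappa<1$ there are $M>1$ and $c_\kappa>0$ with the following property. Let $\varrho\ge1$ and $R(x)=\prod_i(1-x/z_i)$, with $z_i>0$ and $\sum_i1/z_i\le\varrho$. Then $|R|\ge e^{-(2+\kappa)\varrho}$ on a subinterval of $[1,M]$ of length $c_\kappa/\varrho$.
\end{lemma}

\begin{proof}
Let $\chi$ be the probability measure on $[1,\infty)$ with density $2/(\pi x^2\sqrt{x-1})$. Its mean is $2$. For $z>0$, put $w=\sqrt{1-z}$, which is non-negative or purely imaginary. Poisson's formula for the half-plane gives
\[
 \int_\R\frac{\log|s^2+w^2|}{s^2+h^2}\,ds=\frac{2\pi}h\log|h+w|,\qquad h>0 .
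\]
Differentiating at $h=1$ and substituting $x=1+s^2$ yields
\[
 \int\log|1-x/z|\,d\chi(x)=\log\frac{|1+w|^2}z-2\operatorname{Re}\frac1{1+w}.
\]
The right side equals $-2/z$ if $z\ge1$, and it is at least $-2\ge-2/z$ if $z<1$. So $F=\varrho^{-1}\log|R|$ satisfies $\int F\,d\chi\ge-2$. Also $F(x)\le x$. For the set $G=\{F>-2-\kappa\}$, it follows that
\[
 \kappa\le\int(F+2+\kappa)\,d\chi\le\int_G(x+3)\,d\chi .
\]
The measure $(x+3)\,d\chi$ is finite and absolutely continuous. Hence there are $M>1$ and $c'>0$, depending only on $\kappa$, such that $G\cap[1,M]$ has Lebesgue measure at least $c'$. The polynomial $R$ has at most $M\varrho$ zeros in $(0,M]$, and $F$ is concave on every interval free of zeros. So $G\cap[1,M]$ is a union of at most $2M\varrho$ intervals, and we can take $c_\kappa=c'/(2M)$.
\end{proof}

\begin{lemma}\label{lem:lower}
Fix $0<\kappa<1$, take $M$ and $c_\kappa$ from Lemma~\ref{lem:poly}, and let $K=2(M-1)/c_\kappa$. The following holds for all $\varrho$ larger than a constant depending on $\kappa$. Let $d=\lceil K\varrho\rceil<p$ and $\lambda_j=1+j(M-1)/d$, and put
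\[
 \bB=\operatorname{diag}(\lambda_1,\dots,\lambda_d,0,\dots,0),\qquad
 \balpha=d^{-1/2}(\underbrace{1,\dots,1}_{d},0,\dots,0)^\top .
\]
Let $\bPi$ be the orthogonal projection onto the kernel of $\bB$, and let $\bxi=\bb-\bA\balpha$. If $\|\bA-\bB\|\le\gamma$ and $\|\bxi\|\le\gamma$ for some $0<\gamma\le e^{-(2+2\kappa)\varrho}$, then
\[
 \min_{s\ge0}\|\bbeta_s-\balpha\|\ge\varrho\|\bPi\bxi\|-3\gamma .
\]
\end{lemma}

\begin{proof}
We use repeatedly that $\gamma$ is exponentially small in $\varrho$. Let $h=(M-1)/d$. By Weyl's inequality, $\bA$ has $d$ eigenvalues $a_j\ge1$ with $|a_j-\lambda_j|\le\gamma\le h/4$, and its other eigenvalues lie in $[0,\gamma]$. A unit eigenvector $\bff_j$ for $a_j$ satisfies $\|(\bB-a_j\bI)\bff_j\|\le\gamma$. Up to sign, it is therefore within $4\gamma/h$ of the $j$-th coordinate vector. Moreover $|\bff_j^\top(\bu-\balpha)|=|\bff_j^\top\bxi|/a_j\le\gamma$. Hence $|\bff_j^\top\bu|\ge1/(2\sqrt d)$. Fix $s\le\bar s$.

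Suppose that $\rho_s\le\varrho$. The interval that Lemma~\ref{lem:poly} provides for $R_s$ has length at least $2h$, so it contains some $a_j$. Then
\[
 \|\bbeta_s-\balpha\|\ge|R_s(a_j)|\,|\bff_j^\top\bu|-\gamma\ge\frac{e^{\kappa\varrho}}{2\sqrt d}\,\gamma-\gamma
 \ge\varrho\gamma-\gamma,
\]
which suffices because $\|\bPi\bxi\|\le\gamma$.

Suppose that $\rho_s>\varrho$, and let $\bP=\bP_{[0,\gamma]}$. If $\theta_s>\gamma$, then $R_s(x)\le e^{-\varrho x}\le1/(1+\varrho x)$ on $[0,\gamma]$, so
\[
 \|\bP\bbeta_s\|\ge\frac{\varrho}{1+\varrho\gamma}\|\bP\bb\| .
\]
If $\theta_s\le\gamma$, Lemma~\ref{lem:zero}(b) with $f=1/\gamma$ gives the stronger bound $\|\bP\bbeta_s\|\ge2\|\bP\bb\|/(3\gamma)$. Next,
\[
 \|\bP\balpha\|=\|\bP\bB\bB^\dagger\balpha\|\le2\gamma,\qquad
 \|\bPi(\bI-\bP)\|=\|\bPi(\bA-\bB)\bA^\dagger(\bI-\bP)\|\le\gamma .
\]
Thus $\|\bP\bb\|\ge\|\bP\bxi\|-2\gamma^2\ge\|\bPi\bxi\|-3\gamma^2$. We conclude that
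\[
 \|\bbeta_s-\balpha\|\ge\|\bP\bbeta_s\|-2\gamma\ge\varrho\|\bPi\bxi\|-(\varrho^2+3\varrho)\gamma^2-2\gamma
 \ge\varrho\|\bPi\bxi\|-3\gamma .\qedhere
\]
\end{proof}

\section{Proofs}
\subsection{Proofs for Section~\ref{sec:elf}}\label{app:elf}
\begin{proof}[\textbf{Proof of Proposition~\ref{prop:minimax}}]
The upper bound follows from \eqref{eq:p2} for the estimator $\bv_{1/4}$, with $\kappa=1/2$, $\nu=1/4$ and $L^4=3$.

For the term $\delta$, take $p=1$, $q\sim\mN(0,1)$, $e\sim\mN(0,1)$, $\sigma^2=\delta$ and $y=q$, so that $\alpha=1$. The same law is represented by $q'=x$, $\sigma'=0$ and $\alpha'=1/(1+\delta)$, with residual variance $\delta/(1+\delta)\le\alpha'^2$. Both models lie in $\mP$. In one of them the error is at least $\delta/4$ with probability at least $1/2$.

For the other term, let $p=\lfloor2N\rfloor$ and $h=\frac14\omega\sqrt{N/n}$. Take $\bx\sim\mN(\mathbf0,\bI_p)$, $\sigma=0$ and $\varepsilon\sim\mN(0,\omega^2)$. For a unit vector $\balpha$, the choice $\bq=\balpha\balpha^\top\bx$ gives a model in $\mP$. Let $\balpha=(\sqrt{1-h^2\|\bw\|^2},h\bw)$, where $\bw$ runs over a $1/2$-separated subset of the unit ball of $\R^{p-1}$ with at least $2^{p-1}$ points. The distances between these parameters lie in $[h/2,3h]$. The Kullback--Leibler divergences between the samples are at most $9nh^2/(2\omega^2)=9N/32$. Since $N\ge4$, we have $9N/32+\log2\le\frac12(p-1)\log2$. By Fano's inequality, in one of the models the error is at least $h/4$ with probability at least $1/2$.
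\end{proof}

\subsection{Proofs for Section~\ref{sec:pls}}\label{app:pls}
We drop the hats and write $(\bA,\bb)$ for the pair to which PLS is applied.

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:pop} and~\ref{thm:main}}]
We work on the event of Lemma~\ref{lem:prob} with $\kappa=1/2$, taking $\eta=\delta$ in the population case. For all $t\le1/4$, \eqref{eq:p2} gives
\[
 a=\|\bP_{<2t}\bb\|/t\le C\eta/t,\qquad\|\bv_t-\balpha\|_{\bA+\bI}\le C\eta/t .
\]
So Theorem~\ref{thm:det}(b) implies \eqref{eq:oracle}.

Let $m=m(t)$. We apply Theorem~\ref{thm:det}(c) twice. With $d=0$ and $H=2\log(1/\eta)$, it gives $\|\bbeta_m-\bv_t\|\le C\eta\log(1/\eta)/t$. With $\Phi=\Phi_\bq$ and $H=1$, it gives $\|\bbeta_m-\bv_t\|\le Cr\eta/t$, because $\|\Phi_\bq(\bA)\bv_t\|\le Cr\eta+\|\bv_t-\balpha\|$ by \eqref{eq:p1}. Moreover, Lemma~\ref{lem:zero}(c) gives
\[
 \|\bbeta_m-\bv_t\|_\bA^2\le3ta^2+t\|\bbeta_m-\bv_t\|^2 .
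\]
Hence $\|\bbeta_m-\balpha\|_{\bA+\bI}\le C\eta\ell(\eta)/t$. Since $\bSigma+\bI\preceq2(\bA+\bI)$, this proves \eqref{eq:rate} and the bound in Theorem~\ref{thm:pop}.

For \eqref{eq:path}, let $m=m(1/4)$. If $s\le m$, Lemma~\ref{lem:path}(c) gives
\[
 \|\bbeta_s-\bbeta_m\|\le\min\{1,28e^{-\rho_s/2}\}\,(1+\|\bbeta_m-\balpha\|),
\]
and we use \eqref{eq:rate} at $t=1/4$. If $s>m$, then $\theta_s<1/4$ and $s=m(\theta_s)$, and we use \eqref{eq:rate} at $t=\theta_s$.

Finally, $\bsigma_{\bx,y}=\bSigma_\bq\balpha$, so the population Krylov spaces lie in $\mR(\bSigma_\bq)+\mR(\bSigma_\be)$. If $\dim\mK_s>r$, then $\mK_s$ contains a unit vector $\bw$ with $\bSigma_\bq\bw=\mathbf0$. Thus $\theta_s\le\|\bw\|_{\bSigma}^2\le\sigma^2$, and $m(t)\le r$ for $t>\sigma^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:order}}]
The upper bound is Theorem~\ref{thm:main} with $\nu=1/4$ and $L^4=3$, or Theorem~\ref{thm:pop} if $n=\infty$.

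For the lower bound, write $\eta=\eta_n$ and $\ell=\ell(\eta)$. Consider any sequence of parameters with $\ell\to\infty$. Then $\eta\to0$ and $n\to\infty$. Fix $0<\kappa<1$ and, in the notation of Lemma~\ref{lem:lower}, set
\[
 \gamma=\eta\sqrt\ell,\qquad\varrho=\min\Big\{\frac rK,\frac{\log(1/\gamma)}{2+2\kappa}\Big\},\qquad N'=N-d-1 .
\]
Then $\varrho$ is of order $\ell$, $d\le r$ and $N'\ge N/2$.

Take $p=d+1+n$, $\bSigma_\bq=\bB$, $\balpha$ as in the lemma, $\sigma^2=\delta$ and $\E\varepsilon^2=\omega^2$. The vector $\be$ lives on the first $d+1$ coordinates, where its covariance is $(1-1/d)\bff\bff^\top+\bI/d$. Here $\sqrt2\,\bff$ is the sum of $\balpha$ and the $(d+1)$-th coordinate vector. The vector $\bx_\bot$ lives on the last $n$ coordinates, with covariance $(N'/n)\bI_n$. This block is omitted if $n=\infty$. The effective dimension is at most $d+1+N'=N$, so this Gaussian model lies in $\mP$.

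We have $\|\bSigma-\bB\|\le\eta$, $\|\bSigma\|\le M+1$ and $\Tr\bSigma\le(M+1)N$. By \eqref{eq:kl} and \eqref{eq:var}, $\|\bA-\bB\|+\|\bxi\|=O_P(\eta)$. Hence Lemma~\ref{lem:lower} applies with probability tending to one.

Recall that $\bxi=n^{-1}\sum_i\bx_i\zeta_i$ with $\zeta=\varepsilon-\sigma\be^\top\balpha$. Its $(d+1)$-th coordinate has mean $-\frac\delta2(1-1/d)$ and variance $O(\delta\omega^2/n)=o(\eta^2)$. Given the $\zeta_i$, its last $n$ coordinates are independent centered Gaussian variables with variance $N'n^{-3}\sum_i\zeta_i^2$. Their sum of squares is therefore $(1+o_P(1))\omega^2N'/n$. Since $\gamma=o(\varrho\eta)$, we obtain
\begin{equation}\label{eq:low}
 \min_s\err(\bbeta_s)\ge(1-o_P(1))\,\varrho\,\sqrt{\delta^2/4+\omega^2N'/n}.
\end{equation}
With $\kappa=1/2$, this gives an absolute $c$ such that $\mE^*\ge c\eta\ell$ eventually, along every sequence with $\ell\to\infty$. So the inequality holds whenever $\ell$ exceeds an absolute constant. For smaller $\ell$, the lower bound for $\wh\bbeta_{\wh s}$ follows from Proposition~\ref{prop:minimax}.
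\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:const}}]
Write $\eta=\eta_n$, $\Lambda=\log(1/\eta)$ and $\eta_*^2=\delta^2/4+\omega^2N/n$, so that $\eta/3\le\eta_*\le\eta$. In \eqref{eq:low} we now have $\varrho\sim\Lambda/(2+2\kappa)$ and $d=o(r)$, hence $N'\sim N$. Since $\kappa$ is arbitrary, $\mE^*\ge(\frac12-o(1))\Lambda\eta_*$.

It remains to show that $\err(\bbeta_m)\le(\frac12+o_P(1))\Lambda\eta_*$ for $m=m(1/4)$, along any sequence of models in $\mP$. Fix $0<\kappa<1/4$. Let $t'=1-2\kappa$ and $k=m(t')\le m$. Lemma~\ref{lem:prob} gives $\|\bP_{<1-\kappa}\bb\|=O_P(\eta)$. So Lemma~\ref{lem:zero}(c), at level $t'$ with $h=\kappa/t'$, gives $\|\bP_{\ge t'}(\bbeta_k-\bu)\|=O_P(\eta)$. Since $|R_k|\le1$ on $[0,t']$, also $\|\bP_{[1/4,t')}(\bbeta_k-\bu)\|\le4\|\bP_{<t'}\bb\|=O_P(\eta)$. By Theorem~\ref{thm:det}(a), $\|\bbeta_m-\bbeta_k\|=O_P(\eta)$. In particular $\|\bbeta_k\|=O_P(1)$, by Theorems~\ref{thm:pop} and~\ref{thm:main}.

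Let $j\le k$ be the first index with $t'\rho_j\ge\Lambda/2$, or $j=k$ if there is none. Lemma~\ref{lem:path} at level $t'$ gives $t'\rho_j\le\Lambda/2+1$ and $\|\bbeta_k-\bbeta_j\|\le28\eta\|\bbeta_k\|=O_P(\eta)$. Now decompose
\[
 \bbeta_m-\balpha=\bP_{\ge1/4}(\bbeta_m-\bu)+(\bv_{1/4}-\balpha)+\bP_{[\kappa,1/4)}\bbeta_m
 +\bP_{<\kappa}(\bbeta_m-\bbeta_j)+\bP_{<\kappa}\bbeta_j .
\]
The first four terms are $O_P(\eta)$. For the third, this is because $0\le g_m\le1/\kappa$ on $[\kappa,1/4)$. By Lemma~\ref{lem:path}(b),
\begin{equation}\label{eq:up}
 \|\bbeta_m-\balpha\|\le\frac{\Lambda}{2(1-2\kappa)}\|\bP_{<\kappa}\bb\|+O_P(\eta).
\end{equation}

We now bound $\|\bP_{<\kappa}\bb\|$. Write $\E\bxi=-\frac12\sigma^2\balpha-\bff$, where $\bff=\sigma^2(\bSigma_\be-\frac12\bI)\balpha$ has norm at most $\delta/2$. Let $\bz=(\bSigma+\bI)^{-1/2}\bx$ and $\bg=(\bSigma+\bI)^{-1/2}(\bxi-\E\bxi)$. Applied to $\bz$, \eqref{eq:kl} gives $\bA+\bI\succeq(1-o_P(1))(\bSigma+\bI)$. Therefore
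\[
 \|\bP_{<\kappa}\bb\|\le(\kappa+\delta)\|\bP_{<1/2}\balpha\|
 +(1+o_P(1))\sqrt{1+\kappa}\,\big\|\bg-(\bSigma+\bI)^{-1/2}\bff\big\| .
\]
We claim that the last norm is at most $\eta_*+o_P(\eta)$. This is clear if $n=\infty$ or if $\zeta=y-\bx^\top\balpha$ vanishes. Otherwise write $\bz=\bc\zeta+\bz'$ with $\bz'$ independent of $\zeta$. Then $\|\bc\|^2\E\zeta^2\le1$, and the covariance of $\bz'$ has norm at most one and trace at most $N$. With $V=n^{-1}\sum_i\zeta_i^2$,
\[
 \bg=\bc\,(V-\E\zeta^2)+\sqrt{V/n}\;\bz'',
\]
where $\bz''$ is a copy of $\bz'$. Since $N\ge4r\to\infty$, the first term is $O_P(\omega/\sqrt n)=o_P(\eta)$. Also $V\le(1+o_P(1))\omega^2$ and $\|\bz''\|^2\le N+O_P(\sqrt N)$. The inner product of the second term with $(\bSigma+\bI)^{-1/2}\bff$ is $O_P(\delta\omega/\sqrt n)=o_P(\eta^2)$. This proves the claim.

The variable $Y=\|\bP_{<1/2}\balpha\|/\eta_*$ is $O_P(1)$ by Lemma~\ref{lem:prob}, and it does not depend on $\kappa$. Now \eqref{eq:up} becomes
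\[
 \frac{\|\bbeta_m-\balpha\|}{\Lambda\eta_*}\le\frac{\sqrt{1+\kappa}+\kappa Y}{2(1-2\kappa)}+o_P(1).
\]
Letting $\kappa\to0$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fail}}]
Take $p=2r$, $\sigma=0$ and $\varepsilon\sim\mN(0,1)$. Let $\bq$ live on the first $r$ coordinates, with eigenvalues in $[1,2]$, and let $\|\balpha\|=1$. Let the last $r$ columns of the design be $a\bW$, where $\bW\in\R^{n\times r}$ has independent standard normal entries. The response vector $\by$ does not depend on $a$. Put $\bS=\bW^\top\bW/n$ and $\bg=\bW^\top\by/n$. As $a\to\infty$,
\[
 \bA/a^2\to\operatorname{diag}(\mathbf0,\bS),\qquad\bb/a\to(\mathbf0,\bg).
\]
The determinant of $(\bg,\bS\bg,\dots,\bS^{r-1}\bg)$ is a polynomial in $(\bW,\by)$. It is non-zero when $\bS$ is diagonal with distinct entries and $\bg$ has no zero entry, so it is non-zero almost surely. Thus $\bU_r$ converges almost surely to the projection onto the last $r$ coordinates. It follows that $\min_{s\le r}\|\bbeta_s-\balpha\|\ge\|(\bI-\bU_r)\balpha\|\to1$ almost surely, and it suffices to take $a$ large.
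\end{proof}

\end{document}
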